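# Tight Conditional Lower Bounds for Gerrymandering Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gerrymandering problem, a graph of voters must be divided into $k$ connected districts so that one of $c$ candidates wins as many as possible. Dippel, Dupré la Tour, Niu, Roy and Vetta gave an exact algorithm. On unweighted graphs it takes time $n^{O(c\lambda)}$ if the graph is $\lambda$-outerplanar, and $2^{O(c\sqrt n\log n)}$ if it is planar. We show how far these bounds can be improved.

For unweighted planar graphs we give an algorithm with running time $2^{O(\sqrt{cn\log(2n/c)})}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor throughout the range $3\le c\le n$. With three candidates the complexity is therefore $2^{\Theta(\sqrt{n\log n})}$.

For unweighted $\lambda$-outerplanar graphs with fixed $c\ge3$ and $\lambda\ge2$, the clique hypothesis implies that the best exponent of $n$ is $\omega(c-1)\lambda\pm O(c)$. Here $\omega$ is the exponent of matrix multiplication. For treewidth $tw\ge3$, the Strong Exponential Time Hypothesis implies that it is $(c-1)tw\pm O(c)$. Analogous bounds hold for two candidates when vertices have weights.

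## 1 Introduction

A party that controls the drawing of electoral districts can gain seats without gaining votes. Cohen-Zemach, Lewenberg and Rosenschein [9] modeled its task as the division of a graph into connected pieces. Since geographic maps give planar graphs, Dippel et al. [10] studied the planar case. Their exact algorithm is a dynamic program over a tree decomposition. It is polynomial for unweighted maps with a fixed number $\lambda$ of layers and a fixed number $c$ of candidates, but its exponent grows with the product $c\lambda$.

The expense comes from counting votes. When a separator passes through a district, the algorithm has to remember each candidate's votes so far in that district. Is this memory really needed? Can all the districts along a separator be forced to carry independent information, even though districts cannot cross? We answer these questions with nearly matching upper and lower bounds.

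### 1.1 The Model and the Hypotheses

An instance is a graph $G$ on $n$ vertices. Each vertex has a positive integer weight and votes for one of $c\ge2$ candidates, called its *color*. The total weight is $W$. The instance is *unweighted* if all weights are one, in which case $W=n$ and we may assume $c\le n$.

The gerrymanderer is *blue*, and its opponents are numbered $1,\dots,d$, where $d=c-1$. The *tally* of a vertex set $S$ lists the weight of each color in $S$. The *margin* $\mu(S)\in\mathbb Z^d$ has as its $g$th coordinate the blue weight in $S$ minus the weight of color $g$. Blue *wins* $S$ if $\mu(S)\ge\mathbf 1$, where $\mathbf 1$ is the all-ones vector and vectors are compared coordinatewise.

A *$(k,w)$-partition* divides the vertices into $k$ non-empty connected districts, at least $w$ of which blue wins. The *gerrymandering problem* asks whether one exists. Logarithms are to base two.

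We use three standard hypotheses, in the following forms.

- **ETH**, combined with sparsification [16]. There is $\eta>0$ such that 3-SAT with $\ell$ clauses cannot be solved in time $O(2^{\eta\ell})$.
- **SETH.** We need only a consequence proved in [2]. For no $\epsilon>0$ can Subset Sum with $L$ positive integers and target $T$ be solved in time $T^{1-\epsilon}L^{O(1)}$.
- **The clique hypothesis** (see [1, 23]). For every $\epsilon>0$, there are infinitely many $K$ for which a $K$-clique in a $\nu$-vertex graph cannot be detected in time $O(\nu^{(\omega/3-\epsilon)K})$.

### 1.2 Our Contribution

The table gives our results for unweighted graphs with $c\ge3$. In its last two rows, $c$ and the width parameter are fixed.

| Graphs | Algorithm of [10] | New algorithm | Lower bound |
|---|---|---|---|
| planar | $2^{O(c\sqrt n\log n)}$ | $2^{O(\sqrt{cn\log(2n/c)})}$ | $2^{\Omega(\sqrt{cn\log(2n/c)})}$ (ETH) |
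| treewidth $tw\ge3$ | $n^{2(c+1)tw+7}$ | $n^{(c-1)(tw+1)+6}$ | $n^{(c-1)(tw-2)-\epsilon}$ (SETH) |
| $\lambda$-outerplanar, $\lambda\ge2$ | $n^{O(c\lambda)}$ | $n^{\omega(c-1)(\lambda+1/2)+6}$ | $n^{\omega(c-1)(\lambda-1)-\epsilon}$ (clique) |

All the lower bounds hold for planar graphs and for the question of whether blue can win *every* district. They also have two-candidate versions, which require weights.

**Planar graphs.** Our main result is the first row (Theorem 2.1 and Corollary 3.2). For fixed $c\ge3$, the exponent $\sqrt{n\log n}$ lies strictly between the values $\sqrt n$ and $\sqrt n\log n$ that are familiar from planar separator algorithms.

The reason is that cutting across a district costs about $\log n$ bits, whereas running alongside one costs $O(1)$ bits per step. The algorithm in Section 2 therefore uses long cuts that split few districts. The construction in Section 3 balances the two costs. It is a grid with about $\sqrt{n/\log n}$ rows and $\sqrt{n\log n}$ columns, in which each row is forced to be a district.

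**Few layers and bounded treewidth.** In Section 4 we show that the bound $n^{O(c\lambda)}$ of [10, Theorem 2.2] has the right form under ETH. The stronger hypotheses identify the leading constant, both for outerplanarity and for treewidth (Theorems 4.1–4.3).

### 1.3 Background and Related Work

The closest work is [10], whose dynamic program extends one of Ito et al. [17] for trees. Several papers study the *global election model*, where blue must win more districts than any opponent. In that model, paths are NP-hard [4, 15], there is a $2^n(n+c)^{O(1)}$ algorithm for general graphs [15], and trees are W[2]-hard with parameter $k$ [13]. Boehmer et al. [7] prove parameterized hardness for fair districting. Eiben et al. [12] give fine-grained bounds for a different, geometric model based on ballot boxes. We know of no earlier tight running time for the planar problem studied here.

Dippel et al. argue that their dependence on $c$ is necessary by citing the hardness of paths [4]. That result does not transfer to the present objective: on a path, a recurrence over prefixes maximizes blue's wins in polynomial time for every $c$. Section 4 shows that their conclusion is nevertheless correct, under the hypotheses above.

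We borrow several tools.

- The tree clustering in Section 2 is Frederickson's [14]. Guessing separators of an unknown solution is a known strategy; see [22].
- Detecting matrices [20] were introduced to lower bounds by Bonamy et al. [8]. Knop et al. [19] used them to compress integer programs, as we do.
- Pendant vertices simulate weights in [10], and monotone propagation of Boolean values appears in [21].
- Our encoding of cliques adapts the convexity argument of Abboud, Lewi and Williams [3].
- Matrix multiplication on branch decompositions is due to Dorn [11].

## 2 A Faster Exact Algorithm for Planar Graphs

There are at most $\binom{W+c}{c}$ tallies. Put $r=\lceil\log\binom{W+c}{c}\rceil$, and note that $r\ge\log n$.

**Theorem 2.1.** *The gerrymandering problem in planar graphs can be solved in time $2^{O(\sqrt{nr})}$. This is $2^{O(\sqrt{cn\log(2n/c)})}$ for unweighted graphs. It is $2^{O(\sqrt{n\log n})}$ for fixed $c$ and polynomially bounded weights.*

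The two special cases follow from $\binom{W+c}{c}\le(e(W+c)/c)^c$.

If $r\ge n$, we try every edge subset and take its components as the districts. So assume $r<n$. We also assume that $G$ is connected. The algorithm finds all achievable pairs $(k,w)$, and the pairs for different components are easily combined.

Replace each vertex $v$ by a path of $\deg(v)$ copies, which receive the edges at $v$ in their cyclic order. One copy keeps the votes of $v$, and the others have none. Call the path edges *mandatory*. The resulting graph $G'=(V',E')$ is planar, has maximum degree at most three, and has at most $6n$ vertices. Districtings of $G$ correspond to the component partitions of graphs $(V',F)$, where $F\subseteq E'$ contains all mandatory edges.

**Lemma 2.2.** *A tree with $N$ vertices and maximum degree at most three can be partitioned into at most $\max(1,8N/r)$ subtrees, each with at most $r$ vertices and at most three outgoing edges.*

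*Proof.* Start with singletons. Merge two adjacent parts whenever their union satisfies both limits. Suppose this ends with $q\ge2$ parts.

The parts form a tree of maximum degree at most three, so more than $q/2$ of them have degree at most two. Pair each of these with a neighbor. The union of a pair has at most three outgoing edges, so it must have more than $r$ vertices. Each part lies in at most four pairs. Hence $rq/2<4N$. ∎

Every planar graph on $q$ vertices has pathwidth $O(\sqrt q)$. Equivalently, it has a vertex ordering in which each prefix contains $O(\sqrt q)$ vertices with a neighbor outside the prefix [6]. Fix an integer $p=\Theta(\sqrt{n/r})$ that bounds this number whenever $q\le48n/r$.

A *patch* is a non-empty connected set of at most $r$ vertices of $G'$. A set $A\subseteq V'$ is *simple* if there are at most $p$ patches such that every edge leaving $A$ has an end in one of them.

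**States.** A state is a tuple $(A,P,\Pi,\gamma,\kappa,w)$ in which:

- $A$ is simple, and $P\subseteq A$ is a set of at most $3p$ *portals*;
- $\Pi$ is a partition of $P$, and $\gamma$ assigns a tally to each block;
- $\kappa,w\in\{0,\dots,6n\}$.

The state describes an edge set inside $A$ that contains all mandatory edges inside $A$. The components that meet $P$ induce $\Pi$ and have tallies $\gamma$. Exactly $\kappa$ components avoid $P$, and blue wins $w$ of these.

**Steps.** A step makes three choices:

1. a patch $Q$ disjoint from $A$;
2. a set of edges, each joining $Q$ to $Q\cup P$, that includes every mandatory edge joining $Q$ to $Q\cup A$;
3. new portals $P'\subseteq P\cup Q$.

The step is allowed if $A\cup Q$ is simple and $|P'|\le3p$. It adds $Q$ and the chosen edges, merges components, and adds their tallies. Components that now have no portal are counted in $\kappa$, and also in $w$ if blue wins them.

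The algorithm computes all states reachable from the empty state.

**Lemma 2.3.** *The algorithm takes time $2^{O(pr)}$.*

*Proof.* A patch is the vertex set of a walk with at most $2r$ steps. So there are at most $6n\cdot3^{2r+1}=2^{O(r)}$ patches.

To list the simple sets, choose at most $p$ patches and a subset of the at most $3pr$ edges incident with them. Since $G'$ is connected, at most two vertex sets have this subset as their set of outgoing edges. Thus there are $2^{O(pr)}$ simple sets.

The rest of a state takes $O(p\log n+pr)=O(pr)$ bits. Each state has $2^{O(p+r)}$ possible steps. ∎

**Lemma 2.4.** *The state $(V',\emptyset,\emptyset,\emptyset,k,w)$ is reachable if and only if $G$ has a partition into $k$ connected districts of which blue wins exactly $w$.*

*Proof.* New edges meet $A$ only at portals. By induction, every reachable state therefore describes an actual edge set, which proves one direction.

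Conversely, take such a partition. In $G'$, choose a spanning tree of each district that contains its mandatory edges. Let $F$ be the union of these trees, and extend $F$ to a spanning tree $T$ of $G'$. Apply Lemma 2.2 to $T$.

Contracting the resulting patches in $G'$ gives a planar graph with at most $48n/r$ vertices. So we can order the patches as $Q_1,\dots,Q_q$ such that, for every $i$, at most $p$ of the first $i$ have a neighbor outside $A_i=Q_1\cup\dots\cup Q_i$. In particular, $A_i$ is simple.

Let $P_i$ consist of the vertices of $A_i$ incident with an edge of $F$ that leaves $A_i$. Each patch has at most three outgoing edges in $T\supseteq F$, so $|P_i|\le3p$. Also $P_{i+1}\subseteq P_i\cup Q_{i+1}$. Adding the patches in order, with their edges from $F$ and the portals $P_i$, is therefore a sequence of allowed steps. It ends in the required state. ∎

Since $pr=O(\sqrt{nr})$, Theorem 2.1 follows. Bounds on the total weight of a district can be imposed at no extra cost, by checking its tally when it is counted.

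## 3 On the Hardness of Solving Planar Instances Exactly

We now show that the exponent in Theorem 2.1 is optimal.

**Theorem 3.1.** *There is a constant $\delta>0$ with the following property. A 3-CNF formula with $\ell\ge3$ clauses can be converted in polynomial time into a planar instance and an integer $k$, such that a $(k,k)$-partition exists if and only if the formula is satisfiable. We can require either of the following.*

1. *Given integers $3\le c\le n$ with $\ell\le\delta\sqrt{cn\log(2n/c)}$, the instance is unweighted and has at most $n$ vertices and at most $c$ candidates.*
2. *The instance has two candidates, $O(\ell^2/\log\ell)$ vertices, and polynomially bounded weights.*

**Corollary 3.2.** *Assume ETH. There is $\alpha>0$ such that the following holds for every polynomial-time computable function $c=c(n)$ with $3\le c(n)\le n$ and $c(n+1)-c(n)\in\{0,1\}$. No algorithm solves all unweighted planar instances with at most $n$ vertices and at most $c$ candidates in time*
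$$O\big(2^{\alpha\sqrt{cn\log(2n/c)}}\big).$$
*Moreover, planar instances with two candidates and polynomially bounded weights cannot be solved in time $2^{o(\sqrt{n\log n})}$.*

*Proof.* Put $\psi(n)=\sqrt{cn\log(2n/c)}$. The conditions on $c$ give $\psi(n+1)\le2\psi(n)$. For large $\ell$, the least $n$ with $\ell\le\delta\psi(n)$ therefore satisfies $\psi(n)\le2\ell/\delta$ and $n=O(\ell^2)$. An algorithm with $\alpha<\eta\delta/2$ would then contradict ETH. For the second claim, $n=O(\ell^2/\log\ell)$ implies $\sqrt{n\log n}=O(\ell)$. ∎

### 3.1 Simulating Margins in Unweighted Graphs

A *margin graph* is a graph with an arbitrary vector $\mu(v)\in\mathbb Z^d$ at each vertex. The margin of a set is the sum of its vectors. A *$k$-sweep* is a partition into $k$ connected districts, each of margin at least $\mathbf1$.

When $d=1$ and no margin is zero, a margin graph is just a weighted two-candidate instance. When $d\ge2$, no weights are needed.

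**Lemma 3.3.** *Let $d\ge2$. We can attach a tree to each vertex $v$ of a margin graph, and color the result, so that the unweighted instance has a $(k,k)$-partition if and only if the margin graph has a $k$-sweep. The tree at $v$, including $v$, has $O(d(1+\|\mu(v)\|_\infty))$ vertices. If $\mu(v)\le0$ and $\mu(v)\ne0$, it has exactly $\|\mu(v)\|_1$ vertices.*

*Proof.* If $\mu(v)\le0$ and $\mu(v)\ne0$, use a star centered at $v$ with $-\mu(v)_g$ vertices of each color $g$.

Otherwise let $t=1+\|\mu(v)\|_\infty$. Give $v$ color 1 and attach $2t$ blue children. Give $t$ of these children a leaf of color 1, and the other $t$ a leaf of color 2. Each coordinate of the tree's margin now lies between $t-1$ and $2t$. Attach at most $3t$ leaves of each opposing color to $v$, so that the margin becomes $\mu(v)$.

Suppose blue wins every district. An opposing leaf cannot be a district, so it stays with its parent. A blue child together with its leaf is a tie, so this pair stays with $v$. Hence no tree is split, and the equivalence follows. ∎

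Attaching trees preserves planarity, $\lambda$-outerplanarity, and any positive bound on treewidth.

### 3.2 Passing Information Across Districts

For $m,L\ge1$, the grid $\Gamma(m,L)$ consists of:

- a *hub* $h_{i,j}$ in *row* $i$ and *column* $j$, for $0\le i\le m$ and $0\le j\le L$;
- a *connector* $z_{i,j}$ in *tier* $i$, for $1\le i\le m$ and $1\le j\le L$, adjacent to $h_{i-1,j-1}$, $h_{i-1,j}$, $h_{i,j-1}$ and $h_{i,j}$;
- edges between consecutive hubs of row $0$, and between consecutive hubs of row $m$.

```
h-----h-----h-----h     row 0
 \   / \   / \   /
   z     z     z        tier 1
 /   \ /   \ /   \
h     h     h     h     row 1
 \   / \   / \   /
   z     z     z        tier 2
 /   \ /   \ /   \
h-----h-----h-----h     row 2
```
*Figure 1: The grid $\Gamma(2,3)$.*

The grid is planar and has treewidth at most $m+2$. To obtain a path decomposition, replace the hubs of column $j-1$ by those of column $j$, from top to bottom. While replacing an interior row's hub, hold the two connectors adjacent to both the old and the new hub. In rows $0$ and $m$, hold the one such connector and both hubs. Each bag has at most $m+3$ vertices.

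Every $x\in\{0,1\}^L$ defines a partition of the grid into $m+1$ connected sets, one per row. The connector $z_{i,j}$ joins row $i$ if $x_j=1$, and row $i-1$ otherwise. We call this the *partition given by $x$*. The next lemma is a partial converse.

**Lemma 3.4.** *Let $\Gamma(m,L)$ be an induced subgraph of a graph, such that only its hubs in column $0$ have outside neighbors. Consider a partition into connected districts in which no connector is a district by itself. Suppose $h_{0,0},\dots,h_{m,0}$ lie in distinct districts $D_0,\dots,D_m$, each containing a hub of column $L$.*

*Then $D_i$ contains all of row $i$, and $z_{i,j}\in D_{i-1}\cup D_i$. Moreover, if $x_{i,j}\in\{0,1\}$ indicates that $z_{i,j}\in D_i$, then*
$$x_{1,j}\ge x_{2,j}\ge\dots\ge x_{m,j}\qquad\text{for every }j.$$

*Proof.* A path from column $0$ to column $L$ meets every column. There are $m+1$ districts $D_i$ and $m+1$ hubs per column, so each $D_i$ has exactly one hub in each column. Its hubs in consecutive columns must be joined by an edge or by one of its connectors.

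Thus, from column $j-1$ to column $j$, the districts change rows by a permutation that moves each index by at most one. If this permutation is not the identity, it exchanges two consecutive rows $i-1$ and $i$. Both districts would then need $z_{i,j}$, which is impossible. So $D_i$ contains row $i$.

Each connector shares a district with a neighbor, so $z_{i,j}\in D_{i-1}\cup D_i$. For $0<i<m$, the district $D_i$ needs $z_{i,j}$ or $z_{i+1,j}$ to get from column $j-1$ to column $j$. Hence $x_{i,j}=1$ or $x_{i+1,j}=0$. ∎

If the first and last tiers contain equally many ones, all these inequalities are equalities. Every tier then sees the same vector, and each can test a different equation.

Consider a system in unknowns $x\in\{0,1\}^L$:
$$\sum_{j=1}^L a_{i,j}x_j=b_i\quad(i=1,\dots,m),\qquad a_{i,j}\in\mathbb Z_{\ge0}^d\setminus\{0\},\quad b_i\in\mathbb Z_{\ge0}^d.$$
Call it *anchored* if, for some $\kappa$, every solution of its first equation and every solution of its last equation has exactly $\kappa$ ones. Put $S_i=\sum_ja_{i,j}$, and let $R$ be the largest coordinate of any $S_i$ or $b_i$. Since the coefficients are non-zero, $L\le dR$.

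**Lemma 3.5.** *From an anchored system we can construct a planar instance, with $d+1$ candidates and treewidth at most $m+2$, that has an $(m+1,m+1)$-partition if and only if the system has a solution. If $d\ge2$, the instance is unweighted and has $O(mdR)$ vertices. If $d=1$, it has $\Theta(mL)$ vertices and total weight $O(m^2R)$.*

*Proof.* We assign margins to $\Gamma(m,L)$. The connector $z_{i,j}$ gets $-a_{i,j}$. Each hub in columns $1,\dots,L-1$ gets the negative of a standard unit vector, cycling through the $d$ coordinates along its row.

Set $b_0=b_{m+1}=S_{m+1}=0$. We want the hubs of row $i$ to have total margin
$$\mathbf1+b_i+S_{i+1}-b_{i+1}.$$
This determines the sum $u_i$ of the margins of its two end hubs, and $\|u_i\|_\infty=O(R)$. We divide $u_i$ as follows.

- If $d\ge2$, then $h_{i,0}$ gets the first coordinate of $u_i$ and zeros elsewhere. The hub $h_{i,L}$ gets the remainder, whose first coordinate is zero.
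- If $d=1$, then $h_{i,0}$ gets $u_i+H$ and $h_{i,L}$ gets $-H$, where $H=(2m+3)R$.

The whole grid has margin $(m+1)\mathbf1$. If $x$ solves the system, then in the partition given by $x$, row $i$ receives connectors of total margin $-(b_i+S_{i+1}-b_{i+1})$. So this partition is an $(m+1)$-sweep.

Conversely, take an $(m+1)$-sweep. No connector wins by itself. Only hubs in column $0$ can have a positive first coordinate, so each district contains exactly one of them.

Each district also meets column $L$. For $d\ge2$, this is because only that column can have a positive second coordinate. For $d=1$, the total margin forces every district to have margin exactly $1$. But $u_i\ge1-R$, so a district missing column $L$ would have margin at least
$$1-R+H-mR-(m+1)L>1.$$

Thus Lemma 3.4 applies. Put $\Delta_i=\sum_ja_{i,j}x_{i,j}-b_i$, with $\Delta_0=\Delta_{m+1}=0$. Then
$$\mu(D_i)=\mathbf1-\Delta_i+\Delta_{i+1}.$$
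Blue wins every district, so $0=\Delta_0\le\Delta_1\le\dots\le\Delta_{m+1}=0$. Hence tier $i$ satisfies equation $i$. Since the system is anchored, tiers $1$ and $m$ have equally many ones. All tiers are therefore equal, and their common vector solves the system.

For $d=1$, no margin is zero and the size bounds are immediate. For $d\ge2$, apply Lemma 3.3. Each tier contributes $\|S_i\|_1\le dR$ vertices, and each row contributes $L+O(dR)$. ∎

### 3.3 Compressing a Formula into Few Rows

We use Lindström's theorem [20], as stated in [8, Theorem 8]. For every $s$, one can construct in polynomial time a $0/1$ matrix with $s$ columns and $O(s/\log(2s))$ rows that is injective on $\{0,\dots,5\}^s$.

*Proof of Theorem 3.1.* By repeating literals, assume each clause has exactly three. Introduce two slack variables per clause. For every variable $u$, including the slack variables, create unknowns $x_u,x_{\bar u}$ and the *pair equation* $x_u+x_{\bar u}=1$. For each clause, require its three literals and its two slack variables to sum to $3$.

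This system has a $0/1$ solution exactly when the formula is satisfiable. It has $L$ unknowns, where $4\ell\le L\le10\ell$, and at most $6\ell$ equations. In each equation the coefficients are non-negative and sum to at most $5$.

For part 1, put $c_0=\min(c,\ell)$ and $d=c_0-1$. For part 2, put $d=1$. Divide the equations into $d$ blocks of $s=\lceil6\ell/d\rceil$, padding with $0=0$. Multiply each block by Lindström's matrix. Both sides of a block lie in $\{0,\dots,5\}^s$, so its solutions are unchanged.

Stack the $i$th equations of the $d$ blocks into one vector equation. This gives $O(s/\log(2s))$ vector equations. In each coordinate of each one, the coefficient sum and the right side are at most $5s$.

Next, distribute the pair equations evenly over the $d$ coordinates, and sum those in the same coordinate. The resulting *counting equation* has a unit vector as each coefficient, and it forces exactly $L/2$ ones. Add it to each of the vector equations, and also use it as a new first and a new last equation.

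We obtain an equivalent anchored system with $m=O(s/\log(2s))$ and $R=O(\ell/d)$. Apply Lemma 3.5. When $d=1$, the instance has $O(\ell^2/\log\ell)$ vertices and total weight $O(\ell^3)$. It has at least $\ell$ vertices, so part 2 follows.

For part 1, the number of vertices is at most
$$N=\frac{C\ell^2}{c_0\log(2\ell/c_0)}$$
for an absolute constant $C\ge1$. We check that $N\le n$ when $\delta$ is small. If $c\ge\ell$, then $N=C\ell\le2C\delta n$, because $c\log(2n/c)\le2n$.

If $c<\ell$, put $y=\ell/c$ and $z=n/c$. We know that $y^2\le\delta^2z\log(2z)$, and we need $Cy^2/\log(2y)\le z$. This is immediate if $Cy^2\le z$. Otherwise,
$$\log(2z)<\log(2Cy^2)\le(2+\log C)\log(2y).$$
Then $Cy^2/\log(2y)\le C\delta^2(2+\log C)z\le z$. ∎

## 4 Lower Bounds for Bounded Treewidth and Few Layers

In this section $c$, $tw$ and $\lambda$ are fixed, and implicit constants may depend on them. We state running times in terms of $W$, which equals $n$ for unweighted graphs. The following upper bounds are proved in Appendix A.

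**Theorem 4.1.** *The gerrymandering problem can be solved in time $O(W^{(c-1)(tw+1)+6})$ in graphs of treewidth at most $tw$. It can be solved in time $O(W^{\omega(c-1)(\lambda+1/2)+6})$ in $\lambda$-outerplanar graphs.*

### 4.1 Planar Graphs of Bounded Treewidth

**Theorem 4.2.** *Assume SETH, and fix $c\ge2$, $tw\ge3$ and $\epsilon>0$. Planar instances of treewidth at most $tw$ cannot be solved in time $O(W^{(c-1)(tw-2)-\epsilon})$. For $c\ge3$, this holds even for unweighted instances.*

*Proof.* Assume $\epsilon<1$, and put $m=tw-2$ and $D=md$. Take a Subset Sum instance $s_1,\dots,s_L\le T$. Write all its numbers with $D$ digits in base $B=\lceil(T+1)^{1/D}\rceil$.

We have $\sum_js_jx_j=T$ exactly when there are carries $\gamma_0,\dots,\gamma_D\in\{0,\dots,L\}$, with $\gamma_0=\gamma_D=0$, such that the digits satisfy
$$\sum_js_{j,h}x_j=T_h+B\gamma_{h+1}-\gamma_h\qquad(0\le h<D).$$
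Try all choices of the carries and of $\kappa=\sum_jx_j$, discarding those with a negative right side. There are $L^{O(1)}$ choices.

Multiply each equation by $L+1$ and add the equation $\sum_jx_j=\kappa$. Each new equation has positive coefficients. Reducing it modulo $L+1$ shows that it forces exactly $\kappa$ ones, so it also implies the original equation.

Grouping the equations $d$ at a time gives an anchored system with $R=O(L^2B)$. Lemma 3.5 turns it into an instance with $W=O(L^2B)$. The supposed algorithm would solve all these instances in total time $T^{1-\epsilon/D}L^{O(1)}$. The construction fits within this bound too: weights are written in binary if $d=1$, and $D\ge2$ otherwise. This contradicts SETH. ∎

### 4.2 Graphs with Few Layers

**Theorem 4.3.** *Fix $c\ge2$ and $\lambda\ge2$. Suppose $\lambda$-outerplanar instances can be solved in time $O(W^\tau)$, where $\tau\ge1$. Then the clique hypothesis implies $\tau\ge\omega(c-1)(\lambda-1)$, and ETH implies $\tau\ge\eta(c-1)(\lambda-1)$. For $c\ge3$, this holds even if the algorithm handles only unweighted instances.*

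The construction joins three grids around a common center, so that each pair of grids shares $p=\lambda-1$ districts besides the central one. We first encode a clique by equations with the same three-way structure.

Let $K=3pds$ for a fixed integer $s\ge1$. Let $X$ be a graph on $\{1,\dots,\nu\}$ with at least one edge. Implicit constants may now depend on $K$. The index $\theta$ ranges over $\{0,1,2\}$, with addition modulo three.

**Lemma 4.4.** *We can construct disjoint non-empty sets $U_0,U_1,U_2$ of $O(\nu^2)$ binary unknowns, and for each $\theta$ a list $\mathcal E_\theta$ of $pd$ linear equations in $U_\theta\cup U_{\theta+1}$, with these properties.*

1. *The three lists have a common solution if and only if $X$ has a $K$-clique.*
2. *In each equation of $\mathcal E_\theta$, the coefficients are positive on $U_\theta$ and negative on $U_{\theta+1}$. All numbers are integers of absolute value $O(\nu^{s+6})$.*
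3. *There are integers $\kappa_0,\kappa_1,\kappa_2$ such that each equation of $\mathcal E_\theta$ by itself forces exactly $\kappa_\theta$ ones in $U_\theta$ and $\kappa_{\theta+1}$ ones in $U_{\theta+1}$.*

*Proof.* Divide $K$ *slots* into three equal *teams*. A *type* is a slot or an unordered pair of slots. For type $a$, create one unknown for each way to assign a vertex of $X$ to $a$. For type $\{a,b\}$, create one unknown for each way to assign adjacent vertices to $a$ and $b$.

Put the unknowns of a type in $U_\theta$ if its slots all lie in team $\theta$, or if one lies in team $\theta$ and the other in team $\theta-1$. Let $\kappa_\theta$ be the number of these types. Every type involving team $\theta$ lies in $U_\theta\cup U_{\theta+1}$.

Team $\theta$ has four kinds of constraints. The first two are:

- (A) Exactly $\kappa_\theta+\kappa_{\theta+1}$ unknowns in $U_\theta\cup U_{\theta+1}$ equal one.
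- (B) For each type in $U_\theta\cup U_{\theta+1}$, exactly one of its unknowns equals one.

Given (B), let $v_a$ be the vertex chosen by type $a$, and let $v_{ab}$ be the vertex assigned to $a$ by type $\{a,b\}$. Any non-negative function of a single type's choice is a linear form in its unknowns, with non-negative coefficients. So the remaining constraints are also linear equations with non-negative coefficients:

- (C) For each slot $a$ in team $\theta$,
$$\sum_{b\ne a}v_{ab}+(K-1)(\nu-v_a)=(K-1)\nu.$$
- (D) Summing over the slots $a$ in team $\theta$,
$$\sum_a\Big(\sum_{b\ne a}v_{ab}^2+(K-1)(\nu^2-v_a^2)\Big)=\tfrac K3(K-1)\nu^2.$$

Together, (C) and (D) give $\sum_a\sum_{b\ne a}(v_{ab}-v_a)^2=0$. If all three teams' constraints hold, then $v_{ab}=v_a$ for all $a\ne b$, and the vertices $v_a$ form a clique. Conversely, a clique satisfies all the constraints.

Divide each team into $pd$ groups of $s$ slots. For each group, take (A), all of (B), (D), and the $s$ equations (C) for that group. Pack them as the digits of one equation in a mixed radix.

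Use (A) as the lowest digit, with radix $|U_\theta\cup U_{\theta+1}|+1=O(\nu^2)$. Reducing modulo this radix recovers (A), so a solution has only $O(1)$ ones. Radices of size $O(1)$, $O(\nu)$ and $O(\nu^2)$ then prevent carries in (B), (C) and (D), respectively. The packed equation is therefore equivalent to its constituents. Its coefficients are positive, and all its numbers are $O(\nu^{s+4})$. This gives properties 1 and 3.

Finally, let $M=O(\nu^{s+6})$ exceed the sum of its coefficients and its right side. Subtract $M$ times the equation $\sum_{j\in U_{\theta+1}}x_j=\kappa_{\theta+1}$. The subtracted equation follows from (B), and the two sides of the packed equation always differ by less than $M$. So the solutions are unchanged, and property 2 holds. ∎

**Lemma 4.5.** *In time $\nu^{s+8+o(1)}$, we can construct a $\lambda$-outerplanar instance with $c$ candidates and $W=O(\nu^{s+8})$ that has a $(3p+1,3p+1)$-partition if and only if $X$ has a $K$-clique. It is unweighted if $c\ge3$.*

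*Proof.* Group each list $\mathcal E_\theta$ into $p$ vector equations, named $(\theta,1),\dots,(\theta,p)$.

**The graph.** *Arm* $\theta$ is a copy of $\Gamma(2p,|U_\theta|)$, with the connectors of each tier indexed by $U_\theta$. For $0\le i\le p$, identify $h_{i,0}$ in arm $\theta$ with $h_{2p-i,0}$ in arm $\theta+1$. Call the resulting $3p+1$ vertices *junctions*.

Draw the arms radiating from the central junction. One half of each arm's first column is glued to the next arm, and the other half to the previous arm. This drawing is planar, and rows $0$ and $2p$ of every arm lie on the outer face.

Vertices on a common face have layers that differ by at most one. Consecutive hubs of a column share a face, so rows $i$ and $2p-i$ lie in the first $i+1$ layers. Every connector has a neighbor outside row $p$. Hence there are at most $p+1=\lambda$ layers.

For $i<p$, *track* $(\theta,i)$ consists of row $i$ of arm $\theta$ and row $2p-i$ of arm $\theta+1$. The central track consists of the three rows numbered $p$, and we call it $(\theta,p)$ for every $\theta$. Each track contains one junction.

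For $1\le i\le p$, *seam* $(\theta,i)$ consists of tier $i$ of arm $\theta$ and tier $2p+1-i$ of arm $\theta+1$. It lies between its *outer* track $(\theta,i-1)$ and its *inner* track $(\theta,i)$. It has one connector for each unknown in $U_\theta\cup U_{\theta+1}$.

**The margins.** Write equation $(\theta,i)$ as $\sum_ja_jx_j=b$. Give connector $j$ of seam $(\theta,i)$ the margin $-|a_j|$, where the absolute value is coordinatewise. Call $|a_j|$ its *load*.

As in Lemma 3.4, let $x_j=1$ mean that the connector joins the higher-numbered row. This is the inner track in arm $\theta$ and the outer track in arm $\theta+1$. By the signs in Lemma 4.4, the inner track receives load
$$\sum_ja_jx_j+\sum_{j\in U_{\theta+1}}|a_j|.$$
Define its *quota* from this seam to be $b+\sum_{j\in U_{\theta+1}}|a_j|$. The outer track's quota is the seam's total load minus this vector. Either track receives its quota exactly when the equation holds.

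Put $q=2p+2$. Each hub in the last column of arm $\theta$ gets margin $-Hq^\theta\mathbf1$, with $H$ chosen below. All other hubs except the junctions get $-\mathbf1$. Choose each junction's margin so that the hubs of its track sum to $\mathbf1$ plus the track's quotas. The whole graph then has margin $(3p+1)\mathbf1$.

Consider a set with exactly one junction and with $n_\theta$ hubs from the last column of arm $\theta$. Let $I$ be the set of arms in which that junction's track has a row. The first coordinate of the set's margin differs from
$$H\Big(\sum_{\theta\in I}q^\theta-\sum_{\theta=0}^2n_\theta q^\theta\Big)\tag{1}$$
by at most some $Z=O(\nu^{s+8})$ that does not depend on $H$. Set $H=Z+2$.

**Correctness.** Given a common solution of the equations, partition each arm according to its unknowns. Every track becomes a connected district and receives its quotas. So we have a $(3p+1)$-sweep.

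Conversely, take a $(3p+1)$-sweep. Every district has margin exactly $\mathbf1$. Only junctions have a positive coordinate, so every district contains exactly one junction. By the choice of $H$, expression (1) is zero for every district. Since $n_\theta<q$, uniqueness of base-$q$ expansions gives $n_\theta=1$ for every $\theta\in I$.

Lemma 3.4 now applies in each arm. So each district is a track together with connectors from its adjacent seams. Track $(\theta,0)$ borders only one seam, and must receive its quota from it. Working inward, every seam is divided according to its quotas, and so satisfies its equation.

The first tier of arm $\theta$ lies in seam $(\theta,1)$, and its last tier lies in seam $(\theta-1,1)$. By property 3 of Lemma 4.4, both have $\kappa_\theta$ ones. Hence all tiers of the arm are equal. The equations therefore have a common solution, and $X$ has a $K$-clique.

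No margin is zero, and the norms of the margins sum to $O(\nu^{s+8})$. Use weights if $d=1$, and Lemma 3.3 otherwise. ∎

*Proof of Theorem 4.3.* For any $K$, add universal vertices to round $K$ up to a multiple of $3pd$. Lemma 4.5 and the supposed algorithm then detect a $K$-clique in time
$$O\big(\nu^{\tau K/(3pd)+10\tau}\big).$$
If $\tau<\omega pd$, there is $\epsilon>0$ for which this is $O(\nu^{(\omega/3-\epsilon)K})$ for all large $K$. That contradicts the clique hypothesis.

For ETH, divide the $\ell$ clauses of a formula evenly into $K$ groups. Create a vertex for each satisfying assignment of each group, and join consistent assignments from different groups. This graph has $\nu=O(2^{3\ell/K})$ vertices, and it has a $K$-clique exactly when the formula is satisfiable. We thus solve 3-SAT in time $O(2^{(\tau/(pd)+30\tau/K)\ell})$. Letting $K$ grow gives $\tau\ge\eta pd$. ∎

## 5 Conclusion

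Under ETH, we have determined the exponent for gerrymandering unweighted planar graphs with at least three candidates, up to a constant factor. Under the stronger hypotheses, the exponents for bounded treewidth and bounded outerplanarity are determined up to an additive $O(c)$.

Two questions remain. First, can this additive gap be closed? It matters most for maps with very few layers. Second, our unweighted instances use pendant trees. Do the same lower bounds hold for unweighted planar triangulations?

## A Faster Dynamic Programs for Graphs of Bounded Width

This appendix proves Theorem 4.1. We may assume that $G$ is connected and has an edge.

**Decompositions.** We use a rooted binary tree whose leaves are the edges of $G$. For a node $X$, let $E_X$ be the edges below it and $V_X$ their ends. The *boundary* $\partial X$ consists of the vertices incident with edges both in and outside $E_X$.

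For a $\lambda$-outerplanar graph, such a tree with all boundaries of size at most $\beta=2\lambda+1$ can be found in time $O(n^2)$ [18].

For treewidth $tw$, compute a tree decomposition [5], make it binary, and assign each edge to its own leaf bag. After removing unused branches, we obtain a tree with $|\partial Y\cup\partial Z|\le tw+1$ for all siblings $Y,Z$.

**Tables.** The table at $X$ records which of the following combinations are achieved by some $F\subseteq E_X$:

- the partition of $\partial X$ induced by the components of $(V_X,F)$;
- for each block, the margin of the vertices of its component outside $\partial X$;
- the number of components avoiding $\partial X$, and a lower bound on how many of them blue wins.

Each margin has at most $N=(2W+1)^d$ values. Leaf tables are immediate, and the root table answers the problem.

**Merging.** Let $X$ have children $Y$ and $Z$. Fix the children's partitions and their four counters, which gives $O(n^4)$ cases. Joining overlapping blocks divides $\partial Y\cup\partial Z$ into *classes*. In each child's table, add up the margins of blocks in the same class. This takes one pass through the table.

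A vertex in one of the three boundaries lies in at least two of them. So there are four kinds of classes:

- $a$ classes meet only $\partial X$ and $\partial Y$;
- $b$ classes meet only $\partial Y$ and $\partial Z$;
- $e$ classes meet only $\partial Z$ and $\partial X$;
- $i$ classes meet all three.

The $b$ classes become finished districts. Try each subset of them as the ones required to be won.

Re-index the table of $Z$ by the margins that $Y$ might contribute to these $b$ classes, keeping its other indices. An entry is true if some compatible entry of $Z$ makes all the required classes winning. The margins of the classes' own boundary vertices are included here. For each required class, this condition is a coordinatewise lower bound on the contribution of $Z$. The other finished classes impose no condition. So cumulative ORs along each coordinate compute the new table in time linear in its size.

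View the table of $Y$ as an $N^a\times N^b$ matrix, and the new table of $Z$ as an $N^b\times N^e$ matrix. Each entry is a polynomial with $0/1$ coefficients. Its exponent vectors, shifted to be non-negative, list the achievable margins of the $i$ shared classes.

The non-zero coefficients of the matrix product are exactly the achievable margins of the unfinished classes. Adding the margins of vertices that leave the boundary, and updating the counters, gives the entries for $X$.

**Time complexity.** Encode each polynomial as an integer with $O(N^i\log W)$ bits. Each arithmetic operation then takes time $N^iW^{o(1)}$.

Ordinary matrix multiplication costs $N^{i+a+b+e}W^{o(1)}$. For bounded treewidth, this is at most $N^{tw+1}W^{o(1)}$.

For a $\lambda$-outerplanar graph, let $t=\min(a,b,e)$ and apply fast multiplication to square blocks of side $N^t$. The cost is
$$N^{\,i+a+b+e-(3-\omega)t}\,W^{o(1)}.$$
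Each of $i+a+b$, $i+b+e$ and $i+a+e$ is at most $\beta$. Hence $i+a+b+e-t\le\beta$ and $t\le\beta/2$. The exponent of $N$ is therefore at most
$$\beta+(\omega-2)\beta/2=\omega(\lambda+\tfrac12).$$

The passes through the tables fit within these bounds. There are $O(n)$ nodes and $O(n^4)$ cases at each, and $n^5W^{o(1)}=O(W^6)$. This proves Theorem 4.1. ∎
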